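\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathcal{P}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}

\title{Rounding the bases of a polyhedral cone:\\ a sharp gap below John's bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a pointed polyhedral convex cone with nonempty interior in $\R^{d+1}$. The cone projection approach to linear vector optimization works with a bounded base of such a cone and leaves open which base to take. We ask how round the base can be made. For a simplicial cone, every bounded base has Banach--Mazur distance $d$ from the Euclidean ball. We prove that for all other such cones the infimum of this distance is at most $d-2+\sqrt2$. For every $d\ge2$ this value is attained by a linear vector optimization problem with $d$ objectives, and it is approached by problems with arbitrarily many vertices. For the Minkowski asymmetry we obtain the corresponding upper bound $d-3+\sqrt5$ and an example with value $d-1$.
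\end{abstract}

\section{Problem formulation and motivation}

Let $d$ be a nonnegative integer and let $K\subseteq\R^{d+1}$ be a {\em proper} polyhedral cone, that is, one which is pointed and has nonempty interior. Its dual cone is $K^+:=\{w:\ w^Ty\ge0\text{ for all }y\in K\}$. We call $(\xi,\eta)$ a {\em centring pair} if $\xi\in\Int K$, $\eta\in\Int K^+$ and $\xi^T\eta=1$. Such a pair determines the bounded bases
\[
B:=\{y\in K:\ \eta^Ty=1\},\qquad B^+:=\{w\in K^+:\ \xi^Tw=1\}.
\]
The $d$-dimensional polytopes $B-\xi$ and $\eta-B^+$ are polar to each other, since
\begin{equation}\label{eq_polar}
(\eta-w)^T(y-\xi)=1-w^Ty\qquad\text{whenever }\eta^Ty=\xi^Tw=1.
\end{equation}
For a polytope $D$ with the origin in its relative interior, define the {\em eccentricity} and the {\em asymmetry} by
\begin{align*}
r(D)&:=\min\{\lambda\ge0:\ E\subseteq D\subseteq\lambda E\text{ for some ellipsoid }E=-E\},\\
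s(D)&:=\min\{\lambda\ge0:\ -D\subseteq\lambda D\}.
\end{align*}
Both numbers are invariant under polarity and linear isomorphisms, both vanish for $D=\{0\}$, and $s(D)\le r(D)$. Our problem is to
\begin{equation}\label{R}
\tag{R}\text{bound}\quad\rho(K):=\inf r(B-\xi)\quad\text{and}\quad\sigma(K):=\inf s(B-\xi),
\end{equation}
where the infima are taken over all centring pairs.

The problem comes from L\"ohne \cite[Section 3]{Loehne14}. There a linear vector optimization problem is turned into a polyhedral cone, which is proper after the lineality spaces of the cone and its polar have been removed. A centring pair (with the opposite sign of $\eta$) and coordinates are selected, and the two polar polytopes are passed to an outer approximation method. No rule for the selection is given. The number $r$ converts absolute errors into relative ones: if $D$ lies between the balls of radii $1/r$ and $1$ about the origin, an outer approximation with Hausdorff error $\varepsilon$ is contained in $(1+r\varepsilon)D$. Since a change of $\eta$ transforms $B$ projectively, one may hope to improve considerably on the bound $r\le d$ that affine transformations provide.

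We determine exactly what can be guaranteed for $r$. If $K$ is simplicial, then $\rho(K)=\sigma(K)=d$. For every other proper polyhedral cone,
\begin{equation}\label{eq_main}
\rho(K)\le d-2+\sqrt2\qquad\text{and}\qquad\sigma(K)\le d-3+\sqrt5.
\end{equation}
The following points describe how tight these bounds are and how they relate to earlier work.
\begin{itemize}
\item The first bound is attained for every $d\ge2$ by a linear vector optimization problem, and a large number of vertices does not lead to a better constant. The second bound is within $\sqrt5-2<0.24$ of the best possible one; we do not determine the optimal constant there. For cones whose base is a simple polytope, both $\rho$ and $\sigma$ can still be at least $d-2$.
\item For a fixed base and the best centre, the bounds $r\le d$ and $s\le d$ are classical \cite{John48,Gruenbaum63}, and only simplices attain them \cite{Leichtweiss59,Palmon92,Gruenbaum63}. Stability results, see \cite{Schneider09} and the recent improvements \cite{BakYeh26,BraGonGru26}, show that a body with asymmetry close to $d$ is close to a simplex. There is no gap in this affine setting, as a slightly truncated simplex shows. We are not aware of an earlier bound of the form $d-c$, $c>0$, for all non-simplicial polyhedral cones.
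\item Belloni and Freund \cite{BelFre09} use the symmetry $1/s$ to precondition homogeneous conic systems. They improve it by a projective transformation which keeps the centre fixed. In \eqref{R} the centre varies as well.
\item The number $\rho(K)$ turns out to be the projective Banach--Mazur distance between $B$ and the ball, compare \cite[Section 9.3]{LasSza26}. Thus the two largest values of this distance on $d$-polytopes, $d\ge2$, are $d$ and $d-2+\sqrt2$.
\end{itemize}

Three ideas in the proof come from elsewhere. The degeneration of a cone along a face goes back to Benz\'ecri \cite{Benzecri60}. Aubrun, Lami and Palazuelos \cite{AubLamPal19} reduced a question about non-simplicial polyhedral cones to dimension three in a similar way. The counting argument for polygons was suggested by the theorem of Dumas and Wolf \cite{DumWol15} that convex $N$-gons correspond to polynomial cubic differentials of degree $N-3$, although we do not use that theorem. Our statements concern the shape of the bases rather than running times, and we make no claim about non-polyhedral cones.

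The symbols $\Int$, $\cl$, $\conv$, $\cone$ and $\Span$ stand for interior, closure, and convex, conic and linear hull. The polar of a set $D$ is $D^\circ:=\{w:\ w^Ty\le1\text{ for all }y\in D\}$. The Banach--Mazur distance $\delta(D)$ of a polytope $D$ from the ball is the least $\lambda\ge0$ such that $E\subseteq D\subseteq\lambda E+v$ for some ellipsoid $E$ and some vector $v$. If $D\subseteq D'\subseteq\lambda D+v$, then $\delta(D)$ and $\delta(D')$ differ by a factor of at most $\lambda$.

\section{Connection to products and faces of cones}

We begin by showing that the two ellipsoids in the definition of $\rho$ need not be concentric.

\begin{proposition}\label{p_bm}
$\rho(K)$ is the infimum of $\delta(B)$ over the bounded bases $B$ of $K$. The same holds with the bounded bases of $K^+$.
\end{proposition}
\begin{proof}
As $\rho(K)=\rho(K^+)$ and $\delta(B)\le r(B-\xi)$, it suffices to show $\rho(K)\le\delta(B)$. This is obvious for $d\le1$. Let $d\ge2$ and $0<t<1/\delta(B)$. In suitable affine coordinates $y=(y_1,y')$, the base $B$ lies in the unit ball and contains a ball of radius $t$ with centre $(c,0)$, where $|c|+t<1$. For $|u|<1$ consider
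\[
(y_1,y')\mapsto\frac{1}{1-uy_1}\Bigl(y_1-u,\ \sqrt{1-u^2}\,y'\Bigr).
\]
This projective map preserves the unit ball, so it sends $B$ to an affine copy of another bounded base of $K$. It shifts $\artanh y_1$ by $-\artanh u$ and preserves $\|y'\|/\sqrt{1-y_1^2}$. Choose $u$ so that $[c-t,c+t]$ is mapped to a symmetric interval. The inner ball then becomes an ellipsoid $y_1^2/a_1^2+\|y'\|^2/a_2^2\le1$ with $a_1<1$. We have
\[
2\artanh a_1=\int_{c-t}^{c+t}\frac{dx}{1-x^2}\ge2\artanh t,
\]
because the integrand is even and convex. The maximum of $\|y'\|/\sqrt{1-y_1^2}$ is $a_2$ on the ellipsoid and at least $t$ on the inner ball. Hence $a_1,a_2\ge t$, and $\rho(K)\le1/t$.
\end{proof}

The next two propositions remove the normalization $\xi^T\eta=1$ and turn $\xi^T\eta$ into the objective function.

\begin{proposition}\label{p_sigma}
$1+\sigma(K)$ is the infimum of $\xi^T\eta$ over all $\xi\in\Int K$ and $\eta\in\Int K^+$ with
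\begin{equation}\label{eq_sigma}
w^Ty\le(\xi^Tw)(\eta^Ty)\qquad\text{for all }y\in K,\ w\in K^+.
\end{equation}
\end{proposition}
\begin{proof}
For a centring pair, \eqref{eq_polar} gives $1+s(B-\xi)=\max\{w^Ty:\ y\in B,\ w\in B^+\}$. This is the least factor by which $\xi$ has to be multiplied in order to satisfy \eqref{eq_sigma}.
\end{proof}

\begin{proposition}\label{p_rho}
$1+\rho(K)$ is the infimum of $\xi^T\eta$ over all $\xi,\eta\in\R^{d+1}$ and all norms $\|\cdot\|$ induced by an inner product such that, with the dual norm $\|\cdot\|_*$,
\begin{equation}\label{eq_rho}
\|y\|\le\eta^Ty\quad\text{for all }y\in K,\qquad\|w\|_*\le\xi^Tw\quad\text{for all }w\in K^+.
\end{equation}
\end{proposition}
\begin{proof}
For $d=0$ both numbers are $1$, so let $d\ge1$. Take a centring pair and set $\lambda:=r(B-\xi)$. There are coordinates in which $\xi=\eta$ is a unit vector and $B-\xi$ lies between the balls of radii $\lambda^{-1/2}$ and $\lambda^{1/2}$ in $\eta^\perp$. Its polar lies between the same balls. Hence all points of $B$ and $B^+$ have norm at most $\sqrt{1+\lambda}$. Multiplying $\xi$ and $\eta$ by $\sqrt{1+\lambda}$, we obtain \eqref{eq_rho} with $\xi^T\eta=1+\lambda$.

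Conversely, assume \eqref{eq_rho} and set $\nu:=\xi^T\eta$. Then $\xi\in\Int K$, $\eta\in\Int K^+$, and \eqref{eq_sigma} holds. This settles the case $d=1$, where $\rho(K)=\sigma(K)=1$. Let $d\ge2$. We can assume that the norm is the standard one. After enlarging $\xi$ and $\eta$ by a factor arbitrarily close to $1$, we can also assume that \eqref{eq_rho} is strict for nonzero $y$ and $w$.

For $v\in\{\xi,\eta\}$ set $L_v:=\{y:\ \|y\|\le v^Ty\}$ and $Q_v:=vv^T-I$. Since $\|v\|>1$, the form $Q_v$ has signature $(1,d)$. The cone $L_v$ is one half of $\{y:\ y^TQ_vy\ge0\}$, and its dual $L_v^+=Q_vL_v$ is one half of $\{y:\ y^TQ_v^{-1}y\ge0\}$. By \eqref{eq_rho},
\[
L_\xi^+\subseteq K\subseteq\{0\}\cup\Int L_\eta,\qquad L_\eta^+\subseteq K^+\subseteq L_\xi.
\]
The regular matrix $T:=Q_\xi Q_\eta$ therefore maps $L_\eta$ into $L_\xi^+\subseteq L_\eta$. By Brouwer's theorem it has an eigenvector $x\in L_\xi^+\cap\Int L_\eta$ with an eigenvalue $\lambda_0>0$. Now $T$ is self-adjoint for the form $Q_\eta$, which is negative definite on the $Q_\eta$-orthogonal complement of $x$. As $Q_\xi^{-1}=Q_\eta T^{-1}$, there is a basis of eigenvectors, starting with a positive multiple of $x$, in which the forms $Q_\eta$ and $Q_\xi^{-1}$ read
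\[
y_0^2-\sum_{i=1}^dy_i^2\qquad\text{and}\qquad\frac{y_0^2}{\lambda_0}-\sum_{i=1}^d\frac{y_i^2}{\lambda_i}.
\]
The signature shows that all eigenvalues $\lambda_i$ are positive. The section of $K$ with $y_0=1$ lies in the open unit ball and contains the concentric ellipsoid with semi-axes $\sqrt{\lambda_i/\lambda_0}$. Thus $\lambda_i<\lambda_0$ for $i\ge1$, and
\begin{equation}\label{eq_axes}
\rho(K)\le\max_{i\ge1}\sqrt{\lambda_0/\lambda_i}.
\end{equation}

Let $U$ be a two-dimensional subspace containing $\xi$ and $\eta$. Then $T$ leaves $U$ invariant and is the identity on $U^\perp\neq\{0\}$. Denote its eigenvalues on $U$ by $\mu\ge\mu'$. The largest eigenvalue $\lambda_0$ is simple and $x\notin U^\perp$, so $\lambda_0=\mu>1$. With $\alpha:=\|\xi\|^2-1$ and $\beta:=\|\eta\|^2-1$, the determinant and the trace on $U$ are $\mu\mu'=\alpha\beta$ and $\mu+\mu'=\nu^2-\alpha-\beta$. Consequently,
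\[
(\mu-1)(\mu'-1)=\|\xi\|^2\|\eta\|^2-\nu^2\ge0,\qquad
\nu^2\ge\mu+\mu'+2\sqrt{\alpha\beta}=\bigl(\sqrt\mu+\sqrt{\mu'}\bigr)^2.
\]
The first relation gives $\mu'\ge1$, so all $\lambda_i$ are at least $1$. By \eqref{eq_axes} and the second relation, $\rho(K)\le\sqrt\mu\le\nu-1$.
\end{proof}

In the following two statements, $f$ denotes either of the functions $1+\rho$ and $1+\sigma$.

\begin{proposition}\label{p_prod}
For proper polyhedral cones $K_1,K_2$ one has $f(K_1\times K_2)=f(K_1)+f(K_2)$.
\end{proposition}
\begin{proof}
Write $\xi=(\xi_1,\xi_2)$ and $\eta=(\eta_1,\eta_2)$, so that $\xi^T\eta=\xi_1^T\eta_1+\xi_2^T\eta_2$. Condition \eqref{eq_sigma} for the product implies \eqref{eq_sigma} for the factors by restriction. The converse follows by adding the two inequalities, as the mixed terms on the right are nonnegative.

If \eqref{eq_rho} holds for the factors, then it holds for the product with the orthogonal sum of the two norms. If it holds for the product, equip the first factor with the norm $y_1\mapsto\|(y_1,0)\|$. The dual norm of $w_1$ is at most $\|(w_1,0)\|_*$, so \eqref{eq_rho} holds for $K_1,\xi_1,\eta_1$. The second factor is treated in the same way.
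\end{proof}

For a face $F$ of $K$ with $\{0\}\neq F\neq K$, let $K/F$ be the orthogonal projection of $K$ onto $(\Span F)^\perp$. It is a proper polyhedral cone in this subspace, and $F$ is one in $\Span F$.

\begin{proposition}\label{p_face}
One has $f(K)\le f(F)+f(K/F)$.
\end{proposition}
\begin{proof}
Write vectors as $(y',y'')\in\Span F\times(\Span F)^\perp$. For $\varepsilon>0$ let $K_\varepsilon$ be the image of $K$ under $(y',y'')\mapsto(\varepsilon y',y'')$, so that $f(K_\varepsilon)=f(K)$. The cone $K_\varepsilon$ is generated by the extreme directions of $F$ and the vectors $(\varepsilon y',y'')$, where $(y',y'')$ runs through the other extreme directions of $K$. The latter satisfy $y''\neq0$. As $\varepsilon\to0$, these generators converge to nonzero vectors which generate $K_0:=F\times K/F$.

A centring pair of $K_0$ is therefore a centring pair of $K_\varepsilon$ for small $\varepsilon$, and the corresponding bases converge in the Hausdorff metric. So do the values of $r$ and $s$. We obtain $f(K)\le f(K_0)$, and Proposition \ref{p_prod} applies.
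\end{proof}

What remains is the case where the base is a polygon.

\begin{theorem}[Rounding of polygons]\label{th_poly}
Let $K\subseteq\R^3$ be a proper polyhedral cone with $N\ge4$ extreme directions. Then
\begin{enumerate}[(i)]
\item $\rho(K)\le\sqrt2$, with equality if and only if $N=4$;
\item $\sigma(K)\le\sqrt5-1$.
\end{enumerate}
\end{theorem}
We postpone the proof to Section \ref{sec_proof} and derive the main result.

\begin{theorem}\label{th_main}
Let $K\subseteq\R^{d+1}$ be a proper polyhedral cone. If $K$ is simplicial, then $\rho(K)=\sigma(K)=d$. Otherwise $\rho(K)\le d-2+\sqrt2$ and $\sigma(K)\le d-3+\sqrt5$.
\end{theorem}
\begin{proof}
A ray has $f=1$, so the first statement follows from Proposition \ref{p_prod}. A non-simplicial cone has $d\ge2$. We use induction on $d$, starting with Theorem \ref{th_poly}. Let $d\ge3$. A polytope of dimension at least three which is both simple and simplicial is a simplex \cite[\S12]{Brondsted83}. Hence $K$ has a facet $F$ which is not simplicial, or an extreme ray $F$ such that $K/F$ is not simplicial. In either case, one of $F$ and $K/F$ is a ray and the other is a non-simplicial cone of dimension $d$. Proposition \ref{p_face} and the induction hypothesis give both bounds.
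\end{proof}

\section{Lower bounds for linear vector optimization problems}

For a nonempty polyhedron $S\subseteq\R^q$, $q\ge2$, consider the problem
\begin{equation}\label{VLP}
\tag{VLP}\text{min}_{\R^q_+}\ x\quad\text{s.t.}\quad x\in S.
\end{equation}
Its upper image is $\P:=S+\R^q_+$, and the cone assigned to it in \cite[Proposition 2.1]{Loehne14} is $K=\cl\cone(\P\times\{1\})$. In all examples below $K$ is proper and not simplicial, and $d=q$. The lower bounds apply to every choice of the centring pair and of the coordinates.

For a polygon $W\subseteq\R^2$ we write $K_W:=\cone(W\times\{1\})$. If $x\in\Int W$, the base of $K_W^+$ that belongs to $\xi=(x,1)$ is an affine copy of $(W-x)^\circ$. Proposition \ref{p_bm} thus gives
\begin{equation}\label{eq_planar}
\rho(K_W)=\inf_{x\in\Int W}\delta\bigl((W-x)^\circ\bigr).
\end{equation}

\begin{theorem}\label{th_lower}
Let $q\ge2$.
\begin{enumerate}[(i)]
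\item For $S=\{x\in\R^q_+:\ x_1+x_2\ge1\}$ one has $\rho(K)=q-2+\sqrt2$ and $\sigma(K)=q-1$.
\item For every $n\ge2$ and $\gamma>0$ there is a problem \eqref{VLP} whose upper image has exactly $n$ vertices and which satisfies $\rho(K)>q-2+\sqrt2-\gamma$ and $\sigma(K)\ge q-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The cone $K=\{y\in\R^{q+1}_+:\ y_1+y_2\ge y_{q+1}\}$ is the product of $\R^{q-2}_+$ and a cone over a square. The latter has $\sigma=1$ and, by Theorem \ref{th_poly}, $\rho=\sqrt2$. Apply Proposition \ref{p_prod}.

(ii) Let $W$ be a polygon with a vertex at the origin, and choose $\ell\in\R^2$ such that $\ell^Tv>1$ for all other vertices $v$. For $0<\varepsilon<1$, the polygon $W':=\{v\in W:\ \ell^Tv\ge\varepsilon^2\}$ has one vertex more than $W$. We claim that
\begin{equation}\label{eq_cut}
\rho(K_{W'})\ge(1-\varepsilon)\min\{\rho(K_W),\sqrt2\}.
\end{equation}
Let $x\in\Int W'$, $t:=\ell^Tx$ and $D:=(W'-x)^\circ$. If $t\ge\varepsilon$, then $(1-\varepsilon)(W-x)\subseteq W'-x\subseteq W-x$. Passing to the polars, we get $\delta(D)\ge(1-\varepsilon)\rho(K_W)$.

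If $t<\varepsilon$, then $x$ is an interior point of the quadrilateral $W'':=\{v\in W':\ \ell^Tv\le1\}$, and $(W''-x)^\circ=\conv(D\cup\{\ell/(1-t)\})$. The set $D$ contains $0$ and $-\ell/t$. The homothety with centre $-\ell/t$ and ratio $1/(1-t)$ sends $0$ to $\ell/(1-t)$, so it maps $D$ onto a superset of $(W''-x)^\circ$. Hence $\delta(D)\ge(1-\varepsilon)\rho(K_{W''})=(1-\varepsilon)\sqrt2$. By \eqref{eq_planar}, this proves \eqref{eq_cut}.

Starting from a square and applying \eqref{eq_cut} repeatedly, we find an $(n+2)$-gon $W$ with $\rho(K_W)>\sqrt2-\gamma$. Choose coordinates in $\R^3$ such that two adjacent extreme directions of $K_W$ are the first two unit vectors and all others have a positive third component. Then $S_2:=\{x\in\R^2:\ (x,1)\in K_W\}$ has $n$ vertices and recession cone $\R^2_+$. For $S:=S_2\times\R^{q-2}_+$ the cone $K$ is isomorphic to $K_W\times\R^{q-2}_+$. Since $\sigma(K_W)\ge1$, Proposition \ref{p_prod} yields both inequalities.
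\end{proof}

These examples are products. The next one shows that the gain remains bounded by a constant for suitable cones whose facial structure survives small perturbations of the defining inequalities.

\begin{proposition}
For all $q\ge2$ and $m\ge1$ there is a problem \eqref{VLP} whose upper image has $1+m(q-1)$ vertices, such that the bounded bases of $K$ are simple polytopes and $\rho(K)\ge\sigma(K)\ge q-2$.
\end{proposition}
\begin{proof}
Start with $S=\R^q_+$, so that $K=\R^{q+1}_+$. Cut off a vertex of $S$ by an inequality which all other extreme directions of $K$ satisfy strictly. Do this $m$ times, each time after the first at a vertex created by the previous cut. The recession cone of $S$ is unchanged, the base of $K$ remains simple, and each cut replaces one vertex by $q$ vertices.

On the dual side, each cut attaches a simplicial cone to a facet of the simplicial cone added last. Hence $K^+$ is the union of a chain of $m+1$ simplicial cones, each of which has at least $q-1$ facets in the boundary of $K^+$.

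Let $\xi\in\Int K$ and $\eta\in\Int K^+$ satisfy \eqref{eq_sigma}. Write $\eta=\sum_{i=0}^q\lambda_iw_i$ with $\lambda_i\ge0$, where $w_0,\dots,w_q$ generate a cone of the chain. If the facet opposite to $w_i$ lies in the boundary of $K^+$, there is $y\in K$ with $w_i^Ty=1$ and $w_j^Ty=0$ for $j\neq i$. For this $y$ and $w=w_i$, condition \eqref{eq_sigma} reads $1\le\lambda_i\xi^Tw_i$. Summing, we obtain $\xi^T\eta\ge q-1$. Proposition \ref{p_sigma} completes the proof.
\end{proof}

\section{Proof of the rounding theorem for polygons}\label{sec_proof}

Let $K=K_W$, where $W$ has $N\ge4$ vertices $v_j$, numbered counterclockwise by $j\in\Z$ with $v_{j+N}=v_j$. For $x\in\Omega:=\Int W$ set $u_j:=v_j-x$ and $D(x):=(W-x)^\circ$. Each $a\in\Int D(x)$ gives a centring pair $\xi=(x,1)$, $\eta=(-a,1+a^Tx)$. The linear map $(y,t)\mapsto y-tx$ identifies $B-\xi$ with the polygon
\begin{equation}\label{eq_chart}
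(D(x)-a)^\circ=\conv\{y_1,\dots,y_N\},\qquad y_j:=\frac{u_j}{1-a^Tu_j}.
\end{equation}

Let $E_j\subseteq\Omega$ be the interior of the triangle with vertices $v_{j-1},v_j,v_{j+1}$. These sets are convex, $E_j\cap E_{j+1}\neq\emptyset$, and
\begin{equation}\label{eq_ear}
\text{for $x\in E_j$, the vectors $u_i$ with $i\not\equiv j \pmod N$ lie in an open half-plane.}
\end{equation}
Here and below, half-planes are bounded by a line through the origin. Both parts of the theorem are proved in the same way. If no point of $\Omega$ is a good centre, we can attach an integer $k_j$ to each $E_j$ such that
\begin{equation}\label{eq_count}
k_{j+1}=k_j+1\quad\text{and}\quad k_{j+N}=k_j+3\qquad\text{for all }j\in\Z,
\end{equation}
which is impossible for $N\neq3$.

We identify $\R^2$ with $\C$ and use John's theorem \cite{John48,Ball92} in the following form. A polygon contains a unique ellipse of maximal area. If this ellipse is the unit disc, there are weights $\mu_i\ge0$ with sum $1$ on the points $z_i$ at which the disc touches the boundary such that $\sum\mu_iz_i=\sum\mu_iz_i^2=0$. The projective freedom allows us to annihilate one more moment.

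\begin{proposition}\label{p_design}
For some centring pair, $B-\xi$ is linearly isomorphic to a polygon with vertices $z_1,\dots,z_N$ in the closed unit disc for which there is $\mu\in\R^N_+$ with
\begin{equation}\label{eq_john}
\sum_i\mu_i=1,\qquad\mu_i(1-|z_i|)=0\ \text{ for all }i,\qquad\sum_i\mu_iz_i=\sum_i\mu_iz_i^2=0
\end{equation}
and, in addition, $\sum_i\mu_iz_i^3=0$.
\end{proposition}
\begin{proof}
For $x\in\Omega$, write the ellipse of maximal area in $D(x)$ as the image of the unit disc under $z\mapsto a+Az$, with $A$ symmetric and positive definite. By uniqueness, $a$ and $A$ depend continuously on $x$. With $y_j$ from \eqref{eq_chart} set $z_j:=Ay_j$. The polygon $A^{-1}(D(x)-a)$ is the polar of $\conv\{z_1,\dots,z_N\}$. So $|z_j|\le1$, and by John's theorem the set $M(x)$ of all $\mu\in\R^N_+$ satisfying \eqref{eq_john} is nonempty. It is convex and compact, and the graph $\mathcal M:=\{(x,\mu):\ \mu\in M(x)\}$ is closed in $\Omega\times\R^N$. For $(x,\mu)\in\mathcal M$ set $m:=\sum_i\mu_iz_i^3$. If $|u|=1$ and $t_i:=\re(z_i\bar u)$, then \eqref{eq_john} implies
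\begin{equation}\label{eq_mom}
\sum_i\mu_it_i=0,\qquad\sum_i\mu_it_i^2=\frac12,\qquad\sum_i\mu_it_i^3=\frac14\re(m\bar u^3).
\end{equation}

Assume that $m$ has no zero on $\mathcal M$. For fixed $x$, its values form a compact convex set, so there is $g\in\C$ with $\re(m\bar g)>0$ on $M(x)$. As the graph is closed, the same $g$ works for all points near $x$. A partition of unity yields a continuous $g:\Omega\to\C\setminus\{0\}$ with $\re(m\bar g)>0$ on all of $\mathcal M$. Since $\Omega$ is convex, $g$ has a continuous argument. Adding the principal argument of $m\bar g$, we obtain a continuous argument $\psi:\mathcal M\to\R$ of $m$. The $z_j$ also have continuous arguments $\theta_j:\Omega\to\R$, which we choose such that $0<\theta_{j+1}-\theta_j<\pi$ and $\theta_{j+N}=\theta_j+2\pi$.

Let $x\in E_j$ and $\mu\in M(x)$. By \eqref{eq_ear} we can choose $u$ such that $0<t_i\le1$ for $i\not\equiv j$. Then \eqref{eq_mom} gives $\frac12=\sum_i\mu_i(t_i^2-t_i)\le2\mu_j$. Equality would force $t_i^2=1$ whenever $\mu_i>0$, contrary to \eqref{eq_mom}. Thus $\mu_j>\frac14$ and $|z_j|=1$. With $\zeta_i:=z_i\bar z_j$ it follows that
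\[
4+2\re(m\bar z_j^3)=\sum_i\mu_i\,|1+\zeta_i+\zeta_i^2+\zeta_i^3|^2\ge16\mu_j>4.
\]
Hence there is a unique integer $k_j$ with
\begin{equation}\label{eq_k}
|3\theta_j-\psi-2\pi k_j|<\frac\pi2.
\end{equation}
It depends continuously on $(x,\mu)$. It is therefore constant on each $M(x)$ and, by closedness of the graph, locally constant in $x$. So it is constant on $E_j$. Clearly $k_{j+N}=k_j+3$.

Now let $x\in E_j\cap E_{j+1}$, so that $\mu_j+\mu_{j+1}>\frac12$. Let $u$ bisect the angle $2\alpha:=\theta_{j+1}-\theta_j$ between $z_j$ and $z_{j+1}$. By \eqref{eq_mom},
\[
3=\sum_i\mu_i(1+2t_i)^2\ge\tfrac12(1+2\cos\alpha)^2.
\]
As $(1+\sqrt3)^2>6$, we get $\alpha>\pi/6$, that is, $\pi<3(\theta_{j+1}-\theta_j)<3\pi$. Together with \eqref{eq_k} this gives $k_{j+1}=k_j+1$. We have obtained \eqref{eq_count}, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_poly} (i)]
Let $Z:=\conv\{z_1,\dots,z_N\}$ and $\mu$ be as in Proposition \ref{p_design}, and set $c:=1/\sqrt2$. For every direction $u$, \eqref{eq_mom} with $m=0$ yields
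\begin{equation}\label{eq_cubic}
\sum_i\mu_i(t_i-c)(t_i+c)^2=\frac c2-c^3=0.
\end{equation}
If $t_i<c$ for all $i$ with $\mu_i>0$, then all these $t_i$ equal $-c$, contrary to \eqref{eq_mom}. So the convex hull of the points $z_i$ with $\mu_i>0$ contains the disc of radius $c$ about the origin. This proves $\rho(K)\le\sqrt2$.

Let $N=4$. If a quadrilateral in the unit disc has the origin in its interior, one of its sides is seen from the origin under an angle of at least $\pi/2$. The bisector of this angle meets the side at distance at most $c$ from the origin. Hence $\rho(K)=\sqrt2$.

Let $N\ge5$. By Proposition \ref{p_bm} it suffices to show $\delta(Z)<\sqrt2$. This is clear unless the disc of radius $c$ touches the boundary of $Z$. In that case we rotate so that $t_i\le c$ for all $i$ when $u=1$. By \eqref{eq_cubic}, $\mu$ is supported on the corners of the square $[-c,c]^2$. All four corners occur, since their convex hull contains the disc. So $Z$ strictly contains the square. Call a side of the square {\em free} if $Z$ has a point beyond it. At least one side is free, and the midpoint of a free side is an interior point of $Z$.

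If two adjacent sides are free, say the upper and the right one, then $Z$ contains the disc of radius $c+\varepsilon$ about $(\varepsilon,\varepsilon)$ for small $\varepsilon>0$. Otherwise we can assume that the upper side is free and that the two vertical sides are not. Each point $(x_1,x_2)$ of $Z$ then lies in the square or satisfies $|x_1|\le|x_2|$, so $Z$ is contained in the ellipse $(1+\varepsilon)x_1^2+(1-\varepsilon)x_2^2\le1$. Scale this ellipse by $c\sqrt{1+\varepsilon}$ and move it upwards until it rests on the lower side. The result has width $2c$ and leaves the square only near the midpoint of the upper side, so it lies in $Z$ for small $\varepsilon>0$. In both cases $\delta(Z)<\sqrt2$.
\end{proof}

For the asymmetry we need an inequality of Wirtinger type.

\begin{proposition}\label{p_wirt}
Let $n\ge3$ and let $b_j\in\R^2$, $j\in\Z$, satisfy $b_{j+n}=-b_j$ and $\det(b_i,b_j)>0$ for $0<j-i<n$. Define $c_j>0$ by $c_jb_j\in\conv\{b_{j-1},b_{j+1}\}$. Then $c_j\ge\cos(\pi/n)$ for some $j$.
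\end{proposition}
\begin{proof}
With $\kappa_j:=1/\det(b_j,b_{j+1})$, Cramer's rule gives $\kappa_{j-1}b_{j-1}+\kappa_jb_{j+1}=c_j(\kappa_{j-1}+\kappa_j)b_j$. On real sequences with $h_{j+n}=-h_j$ consider the quadratic form
\[
\Phi(h):=\sum_{j=1}^n\bigl(c_j(\kappa_{j-1}+\kappa_j)h_j^2-2\kappa_jh_jh_{j+1}\bigr).
\]
All sequences $(w^Tb_j)_j$ with $w\in\R^2$ belong to its kernel. To show that $\Phi(h)\ge0$, we can therefore assume $h_0=h_n=0$. The sequence $g_j:=\det(b_0,b_j)$ belongs to the kernel, is positive for $0<j<n$, and vanishes at $0$ and $n$. Substituting $c_j(\kappa_{j-1}+\kappa_j)=(\kappa_{j-1}g_{j-1}+\kappa_jg_{j+1})/g_j$, we find
\[
\Phi(h)=\sum_{j=1}^{n-2}\kappa_jg_jg_{j+1}\Bigl(\frac{h_j}{g_j}-\frac{h_{j+1}}{g_{j+1}}\Bigr)^2\ge0.
\]
Adding the values of $\Phi$ at $h_j=\cos(\pi j/n)$ and $h_j=\sin(\pi j/n)$ gives
\[
\sum_{j=1}^n(\kappa_{j-1}+\kappa_j)\bigl(c_j-\cos(\pi/n)\bigr)\ge0.\qedhere
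\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_poly} (ii)]
Assume that $\sigma(K)>\sqrt5-1=1/\cos(\pi/5)$. For $x\in\Omega$ set $\omega_j:=\max\{1-w^Tu_j:\ w\in D(x)\}$. The gauge of the polygon \eqref{eq_chart} at the point $-y_j$ equals $\omega_j/(1-a^Tu_j)-1$. Its asymmetry $s$ thus satisfies
\[
\frac1{1+s}=\min_j\frac{1-a^Tu_j}{\omega_j}.
\]
The right-hand side is concave in $a$ and positive exactly on $\Int D(x)$. Choose a maximizer $a$, and let $Y(x)\subseteq\Z$ be the $N$-periodic set of indices at which the minimum is attained. By optimality, $0\in\conv\{u_j:\ j\in Y(x)\}$.

For $j\in Y(x)$, the point $-y_j/s$ lies on the boundary of the polygon \eqref{eq_chart}. If $u_i$ and $u_j$ had opposite directions for some $i,j\in Y(x)$, we would get $y_i=-y_j/s$ and $y_j=-y_i/s$, hence $s=1$, contrary to the assumption. So the origin is an interior point of $\conv\{u_j:\ j\in Y(x)\}$. It follows that the maximizer $a$ is unique. It therefore depends continuously on $x$, and $Y(x')\subseteq Y(x)$ for $x'$ near $x$.

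On the circle of directions, colour $u_j$ black and $-u_j$ white for $j\in Y(x)$. Call a maximal run of black directions a {\em block}, and let $n$ be the number of blocks. The antipodal map shifts the $2n$ runs by $n$ places and exchanges the colours, so $n$ is odd. We have $n=1$ if and only if the black directions lie in an open half-plane. Thus $n\ge3$.

Pick one vector $y_j$ from each block. These vectors and their negatives, in counterclockwise order, alternate in colour and form a sequence $(b_j)$ as in Proposition \ref{p_wirt}. Choose $j$ with $c_j\ge\cos(\pi/n)$. Replacing $j$ by $j+n$ if necessary, we can assume that $b_j$ is white. Then $b_j$ has gauge $s$, whereas $c_jb_j$ lies between two vertices of the polygon. Hence $s\le1/c_j\le1/\cos(\pi/n)$. By our assumption, $n=3$ for every $x\in\Omega$.

The remarks on the number of blocks also apply to nonempty subsets of the black directions. Such a subset therefore lies in an open half-plane if and only if it misses one of the three blocks. This has two consequences. First, for $x'$ near $x$ the cyclic order of the directions $\pm u_j$, $j\in Y(x)$, is unchanged, and $Y(x')$ meets every block of $Y(x)$. So each block at $x$ contains exactly one block at $x'$. Secondly, by \eqref{eq_ear}, if $x\in E_j$, then $j\in Y(x)$ and $j$ forms a block by itself.

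Regard the blocks as sets of consecutive elements of $Y(x)\subseteq\Z$, three in each period. A {\em numbering} at $x$ is an increasing bijection from these blocks onto $\Z$. By the first consequence, inclusion of blocks identifies the numberings at $x$ with those at all nearby points, and these identifications are compatible with each other. The numberings thus form a covering space of $\Omega$, which has a continuous section because $\Omega$ is convex. Fix such a section. For $x\in E_j$ let $k_j$ be the number of the block $\{j\}$. It is locally constant and hence constant on $E_j$, and $k_{j+N}=k_j+3$. At a point of $E_j\cap E_{j+1}$, the sets $\{j\}$ and $\{j+1\}$ are consecutive blocks, so $k_{j+1}=k_j+1$. This is \eqref{eq_count}, a contradiction.
\end{proof}

\end{document}
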